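# Sieving and Ordering Actions in Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by switching to improving actions until none remain. For $n$ states and $k$ actions, Kalyanakrishnan, Misra, and Gopalan (2016) give a randomised switching rule that needs at most $(2+\ln(k-1))^n$ policy evaluations in expectation. Their rule looks only at which actions are improving, takes polynomial time per iteration, and has no memory. Among rules with the first two properties, the best published bound is $e^{O(\sqrt{n\log k})}$ (Hansen and Zwick 2015; Zwick 2026). Among rules with all three, the published bounds are exponential in $n$.

We improve both. Our first rule, which is randomised and uses memory, needs $(2+\ln(k-1))^{O(\sqrt n)}$ evaluations in expectation. The factor $\sqrt{\log k}$ in the best published exponent thus falls to $\log\log k$. Our second rule is *deterministic and memoryless*, and needs at most $\mathrm{poly}(n,k)\,e^{2\sqrt{n\lceil\log_2k\rceil}}$ evaluations on every MDP. It is specified by a key of polynomial length that depends only on $n$ and $k$. We show that almost every key works, but we do not construct one.

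## 1 Introduction

The Markov Decision Problem (MDP) is the standard model of sequential decision-making with random outcomes (Puterman 1994). An MDP $(S,A,R,T,\gamma)$ has $n\ge2$ states and $k\ge2$ actions. Action $a$ at state $s$ earns expected reward $R(s,a)$ and leads to $s'$ with probability $T(s,a,s')$. Rewards are discounted by $\gamma\in[0,1)$. The value function and action value function of a policy $\pi:S\to A$ are determined by

$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

The planning problem asks for an *optimal* policy, one that maximises the value of every state.

Policy Iteration (PI) (Howard 1960) reaches such a policy through local improvements, which are chosen by a *switching rule*. We seek bounds on the number of policy evaluations that depend on $n$ and $k$ alone. Our starting point is Theorem 12 of Kalyanakrishnan, Misra, and Gopalan (2016), by which Randomised Simple PI (RSPI) makes at most $(2+\ln(k-1))^n$ evaluations in expectation. We strengthen this result in two directions.

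1. **Sieved PI** replaces the exponent $n$ by $O(\sqrt n)$ (Theorem 10). With a standard reweighting step, its bound becomes $(2+\ln\min\{n,k\})^{O(\sqrt n)}\ln k$ (Corollary 11).
2. **Tree PI** is memoryless, like RSPI, and makes no random choices. Yet its worst case is subexponential (Theorem 16).

Section 2 reviews earlier bounds and fixes notation. Sections 3 and 4 present the two algorithms, and Section 5 concludes.

## 2 Planning Algorithms and their Complexity

### 2.1 Linear Programming and Value Iteration

Value Iteration has bounds that involve $1/(1-\gamma)$ and the bit length of the input (Littman, Dean, and Kaelbling 1995). Planning is also a linear program, and linear programming has recently been given a strongly polynomial algorithm (OpenAI 2026; see Fearnley 2026). That algorithm works with the numerical entries of $R$ and $T$. We do not improve its running time. Our subject is the number of iterations PI needs when it is guided, as RSPI is, only by which actions are improving.

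### 2.2 Policy Iteration (PI)

Let $\mathbf{IA}(\pi,s)=\{a:Q^\pi(s,a)>V^\pi(s)\}$. The pair $(s,a)$ is *improving* at $\pi$ if $a\in\mathbf{IA}(\pi,s)$. A *switch* on this pair sets $\pi(s)$ to $a$. Both our algorithms make one switch per iteration. We fix an indexing of the pairs to break ties. As in Kalyanakrishnan, Misra, and Gopalan (2016), let $V(\pi)=\sum_sV^\pi(s)$. This quantity is used only in the analysis.

**Definition 1 (Menu).** *A menu $W$ assigns a non-empty set $W_s\subseteq A$ to each state $s$. It contains the pair $(s,a)$ if $a\in W_s$. We write $\pi\in W$ if $\pi(s)\in W_s$ for all $s$, and set $V(W)=\max_{\pi\in W}V(\pi)$.*

**Lemma 2 (Improvement and optimality).** *(1) A switch on an improving pair strictly increases $V$. (2) If $\pi\in W$ and $W$ contains no pair that is improving at $\pi$, then $V^\pi\ge V^\sigma$ at every state for every $\sigma\in W$. In particular, $V(\pi)=V(W)$.*

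*Proof.* The argument is standard. Let $T_\sigma$ be the transition matrix of a policy $\sigma$, and let $\Delta(s)=Q^\pi(s,\sigma(s))-V^\pi(s)$. Then $V^\sigma-V^\pi=\sum_{t\ge0}(\gamma T_\sigma)^t\Delta$. In (1), with $\sigma$ the new policy, $\Delta$ is non-negative and non-zero. In (2), $\Delta\le0$. □

Call a switching rule *sign-based* if it sees only the visited policies and their sets $\mathbf{IA}$. Call it *memoryless* if it sees only the current policy and its sets $\mathbf{IA}$, and carries nothing, not even earlier coin tosses, from one iteration to the next. Some restriction on information is needed for the question to be interesting: a rule that computed an optimal policy by other means could walk to one in at most $n$ switches.

**Memoryless rules.** Mansour and Singh (1999) bound Howard's PI by $O(k^n/n)$. For deterministic rules this has been improved to $O(1.6479^n)$ when $k=2$ (Kalyanakrishnan, Mall, and Goyal 2016), and to about $k^{0.7207n}$ in general (Gupta and Kalyanakrishnan 2017). For randomised rules the best bounds we know are $O(1.6001^n)$ when $k=2$ (Taraviya and Kalyanakrishnan 2019), and that of RSPI for large $k$. Simple PI, which always switches the improvable state of highest index, takes exponentially many iterations in the worst case (Melekopoglou and Condon 1994). Disser et al. (2025) prove superpolynomial lower bounds for entire classes of index-based rules.

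**Rules with memory.** The Random-Facet method (Kalai 1992; Matoušek, Sharir, and Welzl 1996; Ludwig 1995) can be run as a sign-based variant of PI. For $k=2$ it needs at most $e^{2\sqrt n}$ expected evaluations (Gärtner 2002). Hansen and Zwick (2026) lower this to $e^{\sqrt{(2+o(1))n}}$ with an algorithm that may jump back to earlier policies. For general $k$, the bound $e^{O(\sqrt{n\log k})}$ follows from Hansen and Zwick (2015), and Zwick (2026) proves it for a simple PI variant. Adding Clarkson's (1995) reweighting gives $e^{O(\sqrt{n\log n})}\log k$.

The table compares our results with these bounds. It covers sign-based rules with polynomial time per iteration, and $\mu=\min\{n,k\}$.

| Class of rules | Earlier bound | This paper |
|---|---|---|
| Randomised, with memory | $e^{O(\sqrt{n\log\mu})}\ln k$ | $(2+\ln\mu)^{O(\sqrt n)}\ln k$ |
| Memoryless, $k=2$ | $O(1.6001^n)$, randomised | $O(n^{3.5}e^{2\sqrt n})$, deterministic, with a key |
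| Memoryless, deterministic | about $k^{0.7207n}$ | $k\,e^{O(\sqrt{n\log k})}$, with a key |

## 3 Sieved PI

Suppose a state has $K$ actions. Keep a random $\sqrt K$ of them and solve the resulting menu. Afterwards, only about $\sqrt K$ actions at that state can appear in a better policy. One problem has thus become two, each with about $\sqrt K$ relevant actions at this state. Doing so at every state, and at each of $\log_2\log_2k$ scales, produces $(\log_2k)^n$ problems, much as under RSPI.

Our plan is to choose the state at random, so that each scale costs a factor $e^{O(\sqrt n)}$ instead of $2^n$. As in Random-Facet, solving the first problem then narrows many *other* states as well. The difficulty is that we cannot tell which states have been narrowed, and sampling at such a state may double the work for no gain. We therefore sample at a state only after it has displayed many improving actions.

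Square-root sampling goes back to Clarkson (1995). Working in doubling stages, and bounding the time until enough has been observed, are ideas of Kalai (1992), Gärtner (1995), and Hansen and Zwick (2015; 2026). Level $0$ below is an adaptation of their scheme. What we add is the hierarchy of higher levels, together with the score and the weights that let one level be analysed in terms of the next.

### 3.1 The procedure

Let $K_\ell=2^{2^\ell}$. A *call* has a level $\ell\ge0$, a menu $W$, and a set $U\subseteq S$ of states not yet sampled at this level. All calls act on one current policy $\pi$, which belongs to the menu of every active call. When discussing a level $\ell\ge1$, we write $m=K_{\ell-1}$.

**Definition 3 (Lists and score).** *For each state $s$, a call keeps a list of the distinct actions in $W_s$ that have been improving at $s$ at some time since the call began, including at its first policy and at the current one. Entries are ordered by first appearance. Let $N_s$ be the length of this list, and let $N=\sum_sN_s$.*

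*The score $g$ of the call is $N$ at level $0$. At level $\ell\ge1$,*

$$g=\sum_{s\in U}w(N_s),\qquad\text{where } w(i)=2-2^{1-\lfloor i/m\rfloor}.$$

*A state $s\in U$ is heavy if $N_s\ge m$.*

The score never decreases. At level $\ell\ge1$, each heavy state contributes an amount in $[1,2)$, and every other state contributes $0$.

**Definition 4 (Cut).** *A cut $(W',U')$ is drawn as follows. The menu changes at one state only.*

- *At level $0$, pick a listed pair $(s,a)$ uniformly. Set $W'_s=\{a\}$ if $\pi(s)=a$, and $W'_s=W_s\setminus\{a\}$ otherwise. Set $U'=U$.*
- *At level $\ell\ge1$, pick a heavy state $s$ uniformly. Let $D$ consist of $\pi(s)$ and the first $m$ entries in the list of $s$. Let $W'_s$ contain $D$, and each other action of $W_s$ independently with probability $1/m$. Set $U'=U\setminus\{s\}$.*

```
Procedure Sieve(ℓ, W, U)
  While W contains a pair that is improving at π:
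    If g = 0 then
      Sieve(ℓ−1, W, S).
    Else
      Draw a cut (W′, U′).
      Sieve(ℓ, W′, U′).                      (first sub-call)
      Switch on the first improving pair in W.
      Sieve(ℓ, W, U).                        (second sub-call)
```

Each pass through the loop is a *stage*. Stages can be interrupted, as follows. Divide scores into the *ranges* $\{0\},[1,2),[2,4),[4,8),\dots$. After every switch, the new policy is evaluated and all active calls update their lists. A call is *triggered* if its menu no longer contains an improving pair, or if its score has entered a new range. The outermost triggered call, if there is one, abandons its stage and all its sub-calls, and goes back to its loop test.

The last sub-call of a stage has the same menu as its parent. Hence a call has at most one stage per range. At level $0$, the case $g=0$ cannot arise inside the loop.

**Sieved PI** runs $\mathrm{Sieve}(\ell^*,W,S)$ from any initial policy, with $W_s=A$ for all $s$ and $\ell^*=\lceil\log_2\log_2k\rceil$.

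We use three observations throughout.

- **Nesting.** Each list of a sub-call is, as a set, contained in the corresponding list of its parent.
- **Prefixes.** The switches made within a sub-call form a prefix of those it would make if run in isolation.
- **Locality.** Suppose each sampling step tosses a coin for every action in $A$. Given all coins and the starting policy, a call depends on its menu only through the sets $\mathbf{IA}(\pi,s)\cap W_s$ at the policies visited so far. This holds because the menu of each descendant is the intersection of $W$ with a set determined by those observations and coins.

### 3.2 Progress made by a cut

Fix a moment at which a cut is drawn. Let $h$ be the number of listed pairs (at level $0$) or heavy states (at level $\ell\ge1$) at that moment. Let $\tau=V(W')$, and let $\Phi(x)=\mathbb P\{V(W')\le x\}$ be its distribution function given the past.

**Lemma 5.** *Let $g$ be the current score of the parent. (1) Throughout the first sub-call, its score is at most $g-1$. (2) Throughout the second sub-call, its score is at most $g-h\,\Phi(\tau)$.*

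*Proof.* (1) At level $0$, the chosen pair is never listed by the sub-call, since it is either absent from $W'$ or used by every policy of $W'$. At level $\ell\ge1$, the chosen state contributes at least $1$ to the parent's score and nothing to the sub-call's. Nesting takes care of the other terms.

(2) The second sub-call starts only after the first has solved $W'$ and one more switch has been made. By Lemma 2, every policy $\sigma$ that it visits has $V(\sigma)>\tau$.

At level $0$, $h\,\Phi(\tau)$ is the number of pairs, among the $h$ listed ones, whose cut has value at most $\tau$. Suppose such a pair were improving at $\sigma$. Then $\sigma$ and the switched policy would both belong to $W$ and have value above $\tau$. One uses the pair and the other does not, so one of them belongs to that pair's cut. This is a contradiction, so the sub-call lists none of these pairs.

At level $\ell\ge1$, consider each of the $h$ heavy states $s$. Let $q_s$ be the probability that an independent cut at $s$, drawn at the same moment, has value at most $\tau$. Then $\sum_sq_s=h\,\Phi(\tau)$. Define

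$$A_s=\{\sigma(s):\sigma\in W,\ V(\sigma)>\tau\}.$$

A cut at $s$ has value at most $\tau$ exactly when it keeps no action of $A_s$. So if $q_s>0$, the set $D$ for $s$ is disjoint from $A_s$, and

$$q_s=(1-1/m)^{|A_s|}\le2^{-|A_s|/m}.$$

By Lemma 2, the sub-call's list at $s$ is contained in $A_s$. Let $N''_s$ be its length. The parent's list has at least $m$ further entries, which lie in $D$. Therefore

$$w(N_s)-w(N''_s)\ \ge\ w(N''_s+m)-w(N''_s)\ =\ 2^{-\lfloor N''_s/m\rfloor}\ \ge\ q_s.$$

At all remaining states the difference is non-negative by nesting. Summing over $U$ proves the claim. □

**Lemma 6.** *Sieved PI ends at an optimal policy, and takes time polynomial in $n$ and $k$ per iteration.*

*Proof.* Along the stack of active calls, $N$ never increases. Since $\Phi(\tau)>0$, Lemma 5 shows that $N$ strictly decreases at each second sub-call and at each first sub-call of level $0$. Every other sub-call shrinks $U$ or lowers the level. So the stack has depth at most $nk+(n+1)\ell^*+1$.

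A first sub-call that returns is followed at once by a switch. Hence only one chain of nested calls is opened between consecutive switches, which gives the time bound. No policy is repeated, and the outermost call returns only when no improving pair exists. □

### 3.3 Counting switches

A sampled menu has short lists only on average. To handle this, we discount each switch geometrically in the lengths of the lists. Define

$$\beta_\ell=\frac{\sqrt n\,K_\ell}{\sqrt n\,K_\ell+1}.$$

Since $K_\ell=m^2$, we have

$$\frac{\beta_\ell/m}{\beta_\ell/m+1-\beta_\ell}=\beta_{\ell-1}.\tag{1}$$

Below, the switches of a call include those of its descendants, and lists and scores are read just before the switch.

**Definition 7 (Weights).** *A call of level $0$ gives each switch weight $1$. A call of level $\ell\ge1$ gives it weight $\prod_s\omega_s$, where*

$$\omega_s=\begin{cases}\beta_{\ell-1}^{\,m+1}\,\beta_\ell^{\,N_s}&\text{if }s\in U,\\[2pt] \beta_{\ell-1}^{\,N_s}&\text{if }s\notin U.\end{cases}$$

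*For real $x$, let $F_\ell(x)$ be the supremum of the expected total weight of the switches made at score at most $x$ by a call of level $\ell$ run in isolation. The supremum is over MDPs with the given $n$ and $k$, menus, sets $U$, and starting policies. Let $C_\ell$ be the corresponding supremum, over calls with $U=S$, of the expected sum of $\beta_\ell^N$ over all switches.*

The function $F_\ell$ is non-decreasing and at most $k^n$. The next lemma is the reason for this choice of weights: sampling at a state converts its discount from $\beta_\ell$ to $\beta_{\ell-1}$.

**Lemma 8 (Sampling).** *Condition on the history of a call of level $\ell$ up to just before it draws a cut. Consider the switches in the ensuing first sub-call that are made while the parent's score is at most $x$. Their expected total weight, as assigned by the parent, is at most $F_\ell(x-1)$.*

*Proof.* At level $0$ this follows from Lemma 5. Let $\ell\ge1$, and condition also on the chosen state $s$, which fixes $D$.

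Run the sub-call in isolation. Set $\chi_t=0$ if it makes fewer than $t$ switches, or if its score at the $t$-th switch exceeds $x-1$. Otherwise let $\chi_t=\prod_{s'\ne s}\omega_{s'}$, computed from the sub-call's own lists at that switch. Let $H_t$ be the set of actions in $W_s\setminus D$, *whether sampled or not*, that have been improving at $s$ between the start of the sub-call and that switch. By nesting and Lemma 5, the quantity to be bounded is at most

$$\sum_t\beta_{\ell-1}^{\,m+1}\;\mathbb E\big[\chi_t\,\beta_\ell^{|H_t|}\big].\tag{2}$$

Draw an auxiliary set $Z\subseteq W_s\setminus D$, independently of everything else, by including each action with probability $1-\beta_\ell$. Let $W^+$ be $W'$ with $Z$ added at $s$. Run $\mathrm{Sieve}(\ell,W^+,U')$ from the same policy and with the same internal coins as the sub-call. Define $\chi_t^+$ for this run as above, and let $L_t^+$ be its list at $s$ at its $t$-th switch.

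Suppose $\chi_t>0$ and $Z\cap H_t=\varnothing$. By locality, the two runs agree up to and including the $t$-th switch. Thus $\chi_t^+=\chi_t$ and $Z\cap L_t^+=\varnothing$. It follows that

$$\mathbb E\big[\chi_t\beta_\ell^{|H_t|}\big]=\mathbb E\big[\chi_t\mathbf 1\{Z\cap H_t=\varnothing\}\big]\le\mathbb E\big[\chi_t^+\mathbf 1\{Z\cap L_t^+=\varnothing\}\big].$$

Now condition on $W^+$ and the internal coins, which determine the second run. An action of $W_s\setminus D$ lies in $W^+_s\setminus Z$ with probability $\beta_\ell/m$, and in $Z$ with probability $1-\beta_\ell$. By (1), the actions of $W_s^+\setminus D$ therefore lie outside $Z$ independently, each with conditional probability $\beta_{\ell-1}$. So the last expectation equals $\mathbb E[\chi_t^+\beta_{\ell-1}^{|L_t^+\setminus D|}]$. Since $|D|\le m+1$, the sum (2) is at most

$$\mathbb E\Big[\sum_t\chi_t^+\,\beta_{\ell-1}^{|L_t^+|}\Big].$$

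As $s\notin U'$, the inner sum is exactly the weight that $\mathrm{Sieve}(\ell,W^+,U')$ assigns to its switches at score at most $x-1$. For each fixed $W^+$, its expectation is at most $F_\ell(x-1)$. □

**Lemma 9.** *For every $\ell\ge0$ and $x\ge0$, we have $F_\ell(x)+1\le(F_\ell(0)+1)\,e^{21\sqrt x}$.*

*Proof.* Write $F=F_\ell$, $B_j=\sup_{x<2^j}F(x)$, and $h_j=\max\{1,2^{j-1}\}$. No score lies strictly between $0$ and $1$, so $B_0=F(0)$.

Let $2^j\le x<2^{j+1}$. Switches at scores below $2^j$ have expected total weight at most $B_j$. All other switches at score at most $x$ belong to the stage for the range $[2^j,2^{j+1})$. If that stage occurs, its cut is drawn with $h\ge h_j$, and it has three parts.

- The first sub-call contributes at most $F(x-1)$, by Lemma 8.
- The single switch contributes at most $1$.
- The second sub-call has the same $U$ as its parent, so by nesting it gives each switch at least the weight that the parent does. By Lemma 5, it contributes at most $\mathbb E\,F(x-h_j\Phi(\tau))$.

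Since $\Phi$ is the distribution function of $\tau$, we have $\mathbb P\{\Phi(\tau)\le y\}\le y$ for all $y\in[0,1]$. As $F$ is non-decreasing,

$$F(x)\le B_j+1+F(x-1)+\int_0^1F(x-h_jy)\,dy.\tag{3}$$

Put $\lambda=2/\sqrt{h_j}$, and let $\kappa$ be the supremum of $F(x)e^{-\lambda(x-2^j)}$ over $[2^j,2^{j+1})$, which is finite. For every $x'<2^{j+1}$ we have $F(x')\le B_j+\kappa e^{\lambda(x'-2^j)}$. Substituting this in (3) gives

$$\kappa\le3B_j+1+\kappa\Big(e^{-\lambda}+\frac1{\lambda h_j}\Big).$$

By convexity, $e^{-2y}\le1-5y/6$ on $[0,1]$. The bracket is therefore at most $1-1/(3\sqrt{h_j})$, and so $\kappa\le3\sqrt{h_j}\,(3B_j+1)$.

Next, $B_{j+1}\le\kappa e^{\lambda2^j}$. Using $\lambda2^j\le3\cdot2^{j/2}$ and $9\sqrt{h_j}\le e^{3\cdot2^{j/2}}$, we obtain

$$B_{j+1}+1\le e^{6\cdot2^{j/2}}(B_j+1).$$

Multiply these inequalities over all $j\ge0$ with $2^j\le x$, and note that $\sum_j2^{j/2}\le3.5\sqrt x$. □

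Our first main result follows by chaining the levels.

**Theorem 10 (Sieved PI bound).** *There is an absolute constant $c$ such that, on every MDP and from every initial policy, the expected number of policy evaluations made by Sieved PI is at most*

$$(2+\ln(k-1))^{c\sqrt n}.$$

*Proof.* **Level $0$.** Here $F_0(0)=0$. Since $\beta_0^N=(1-\beta_0)\sum_{i\ge N}\beta_0^i$, Lemma 9 gives

$$C_0+1\le(1-\beta_0)\sum_{i\ge0}\beta_0^i\,e^{21\sqrt i}.$$

Let $y=2\sqrt n+1$. Then $e^{1/y}\le1/\beta_0$ and $21\sqrt i\le i/(2y)+221y$. Hence

$$C_0+1\le e^{221y}\,\frac{1-\beta_0}{1-\sqrt{\beta_0}}\le2e^{221y}=e^{O(\sqrt n)}.$$

**Level $\ell\ge1$.** While its score is $0$, a call runs a call of level $\ell-1$ that has the same lists. During this time every $s\in U$ has $N_s<m$, so $\omega_s\le\beta_{\ell-1}^{N_s}$ at every state. Thus $F_\ell(0)\le C_{\ell-1}$.

Scores at this level are below $2n$. When $U=S$, the weight of a switch is $\beta_{\ell-1}^{(m+1)n}\beta_\ell^N$. Therefore

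$$C_\ell=\Big(1+\frac1{m\sqrt n}\Big)^{(m+1)n}F_\ell(2n)\le e^{1.5\sqrt n}F_\ell(2n).$$

By Lemma 9, $C_\ell+1\le e^{32\sqrt n}(C_{\ell-1}+1)$.

**Removing the discount.** In the outermost call, $N\le nk\le nK_{\ell^*}$, so $\beta_{\ell^*}^N\ge e^{-\sqrt n}$. There is one more evaluation than there are switches. The expected number of evaluations is thus at most

$$e^{\sqrt n}(C_{\ell^*}+1)\le e^{(32\ell^*+O(1))\sqrt n}.$$

Finally, $\ell^*+1=O(\ln(2+\ln(k-1)))$. □

The value of $k$ entered only in the last step. So a menu with at most $k'$ actions per state, where $k'\ge2$, is solved within the same bound with $k'$ in place of $k$. When $k>n$ we exploit this through the reweighting method of Clarkson (1995), analysed with the sampling lemma of Gärtner and Welzl (2001). We include the argument to confirm that it yields a PI trajectory.

**Corollary 11.** *There is a sign-based rule, with polynomial expected time per iteration, that makes $(2+\ln\min\{n,k\})^{O(\sqrt n)}\ln k$ policy evaluations in expectation.*

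*Proof.* For $k\le n$, use Theorem 10. Otherwise give every pair mass $1$, and repeat the following round until the policy is optimal.

1. Draw $r=2n^2$ pairs independently, in proportion to mass.
2. Let $W$ consist of these pairs and those of the current policy. Solve $W$ with Sieve, starting from the current policy.
3. Double the mass of each pair that is now improving.

Each round makes $(2+\ln n)^{O(\sqrt n)}$ switches in expectation.

Imagine drawing $r+1$ pairs instead, and fix a best policy of the resulting menu. Deleting one draw lowers the menu's value only if that draw is the sole copy of a pair of this policy. At most $n$ draws are of this kind. By symmetry and Lemma 2, the fraction $y$ of the total mass that is doubled in step 3 satisfies $\mathbb E\,y\le n/(r+1)<1/(2n)$, given the earlier rounds.

Fix an optimal policy $\pi^\star$. Let $\Psi\ge0$ be the sum, over its $n$ pairs, of the logarithm of the total mass divided by that pair's mass. Initially $\Psi=n\ln(nk)$. Apply Lemma 2 to the menu formed by the current policy and $\pi^\star$: it shows that every round except the last doubles some pair of $\pi^\star$. Such a round changes $\Psi$ by at most $ny-\ln2$.

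If $J$ is the number of rounds, truncated at any fixed bound, then

$$0\le n\ln(nk)+\tfrac12\mathbb EJ-(\mathbb EJ-1)\ln2.$$

So the expected number of rounds is $O(n\ln(nk))$, which proves the claim. □

This section has used only the statements about $V(\cdot)$ in Lemma 2. They also hold in any acyclic unique sink orientation of a grid, with $V$ a topological order. The bounds on iterations therefore carry over to that setting, which is the one in which Zwick (2026) proves $e^{O(\sqrt{n\log k})}$. In particular, they apply to strategy iteration for discounted turn-based stochastic games.

## 4 Tree PI

Sieved PI and Random-Facet both remember their random choices. We now show that a subexponential bound requires neither memory nor randomness.

Simple PI uses a single ordering of the states, and an MDP can be built against any one ordering. We let the ordering depend on the current policy. The resulting rule has so many independent parts that no MDP can be bad for enough of them.

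Write each action with $\lceil\log_2k\rceil$ bits, so that a policy is a string of $d=n\lceil\log_2k\rceil$ bits.

**Definition 12 (Reading tree).** *A reading tree is a complete binary tree of depth $d$ in which each internal node is labelled with a bit position not used by its ancestors. A policy follows a path from the root by branching on its bit at each label. In a random reading tree, each node picks its label uniformly from the available positions, using fresh randomness.*

If any policies pass through a node $u$, they are exactly the policies of a menu, which we denote by $W^u$.

```
Algorithm Tree PI (for a fixed reading tree)
  While some pair is improving at π:
    u ← deepest node on the path of π whose menu contains an improving pair.
    Switch on the first improving pair in the menu of u.
```

For a fixed tree, this rule is deterministic and memoryless. For a random tree it is a form of Random-Facet. The next proof follows Gärtner's (2002) analysis, but bounds an exponential moment in place of the mean.

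**Lemma 13 (Tail bound).** *Fix an MDP, an initial policy, and $z>0$. With a random reading tree, the probability that Tree PI visits more than $(z+1)\sqrt d\,e^{2\sqrt d+1}$ policies is at most $e^{-z}$.*

*Proof.* The run leaves $W^u$ only from a policy of value $V(W^u)$, and so it never returns. It reads no label in the subtree of $u$ before entering $W^u$. Its visit to $W^u$ is determined by the entry policy and that subtree. Let $X_u$ be the number of policies in this visit.

Set $\eta=1/\sqrt d$ and $\lambda=\eta\,e^{-2\sqrt d-1}$, and define

$$f(h)=\sum_{j\ge0}\binom hj\frac{(1+\eta)^j}{j!}.$$

Then $f(0)=1$. The identity $\frac1h\sum_{i<h}\binom ij=\frac1{j+1}\binom{h-1}j$ gives

$$f(h)=f(h-1)+\frac{1+\eta}h\sum_{i<h}f(i).$$

Also, $f(h)\le\sum_j((1+\eta)h)^j/(j!)^2\le e^{2\sqrt{(1+\eta)h}}$. Hence $\lambda f(h)\le\eta$ for all $h\le d$.

Suppose $W^u$ is entered at $\pi$. Call a position *live* if its bit is not constant on $\{\sigma\in W^u:V(\sigma)\ge V(\pi)\}$. We show by induction on the height of $u$ that, if there are $h$ live positions,

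$$\mathbb E\,e^{\lambda X_u}\le e^{\lambda f(h)}.$$

If $h=0$, as at a leaf, then $X_u=1$. If the label of $u$ is not live, the whole visit takes place in one child, and the induction hypothesis applies.

It remains to condition on the label being live. For each live position $b$, let $\tau_b$ be the largest value of a policy in $W^u$ that agrees with $\pi$ at $b$. Sort the live positions by increasing $\tau_b$. The rank $i$ of the label is uniform on $\{1,\dots,h\}$.

The child containing $\pi$ is entered with at most $h-1$ live positions. If the other child is entered, the value then exceeds $\tau_b$ for each of the first $i$ positions $b$, so at most $h-i$ positions remain live. The second subtree is independent of the first. The conditional expectation is therefore at most

$$e^{\lambda f(h-1)}\cdot\frac1h\sum_{i=1}^he^{\lambda f(h-i)}\le e^{\lambda f(h-1)}\Big(1+\frac{(1+\eta)\lambda}h\sum_{i<h}f(i)\Big)\le e^{\lambda f(h)}.$$

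Here we used $e^y\le1+(1+\eta)y$ for $0\le y\le\eta\le1$. This completes the induction.

At the root, $\mathbb E\,e^{\lambda X_u}\le e$, and Markov's inequality gives the claim. □

This tail is thin enough for a union bound over all MDPs, in the manner of Adleman (1978), because few MDPs look different to a sign-based rule. The *table* of an MDP is the map $(\pi,s)\mapsto\mathbf{IA}(\pi,s)$.

We use the following bound (Warren 1968; in this form, Goldberg and Jerrum 1995). If $q\ge v$, then $q$ real polynomials of degree at most $p$ in $v$ variables realise at most $(8epq/v)^v$ sign vectors in $\{-,0,+\}^q$. Foniok et al. (2014) count the orientations arising from linear complementarity problems in the same way.

**Lemma 14.** *MDPs with $n$ states and $k$ actions have at most $(8ek^n)^{nk(n+1)}$ distinct tables.*

*Proof.* Take the $v=nk(n+1)$ numbers $R(s,a)$ and $\gamma T(s,a,s')$ as variables. By Cramer's rule,

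$$\det(I-\gamma T_\pi)\,\big(Q^\pi(s,a)-V^\pi(s)\big)$$

is a polynomial of degree at most $n+1$ in them. In an MDP the determinant is positive, because $I-t\gamma T_\pi$ is invertible for all $t\in[0,1]$. So the signs of these $q=nk\cdot k^n\ge v$ polynomials determine the table. □

A reading tree has exponential size. We compress it with the generator of Impagliazzo, Nisan, and Wigderson (1994), adapted to our recursion.

Alon et al. (1992) give, for all $r$ and $q$, a polynomial-time map $G:\{0,1\}^{2r}\to\{0,1\}^q$ such that, on a uniform input, every non-empty parity of the output has bias at most $q2^{-r}$. Expanding indicator functions in parities and applying Parseval's identity then gives, for all $Y_0,Y_1\subseteq\{0,1\}^q$ and independent uniform $y$ and $y'$,

$$\big|\mathbb P\{y\in Y_0,\ y\oplus G(y')\in Y_1\}-\mathbb P\{y\in Y_0\}\,\mathbb P\{y\in Y_1\}\big|\le q2^{-r}.\tag{4}$$

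A node of height $i\ge1$ holds a *key* $(y_1,y_2,y_3)$, whose parts have $r$, $2r$, and $3r(i-1)$ bits. Its label is selected from the $i$ available positions by $y_1\bmod i$. Its children hold the keys $y_3$ and $y_3\oplus G(y_2)$. The root's key, which has $3rd$ bits, thus defines a reading tree. The path of any policy can be computed from it in time polynomial in $r$ and $d$.

**Lemma 15.** *For a suitable $r=O(z+d)$, Lemma 13 holds for the tree defined by a uniformly random key, with $2e^{-z}$ in place of $e^{-z}$.*

*Proof.* The *outcome* of a visit to a node is its last policy together with its length. There are at most $4^d$ outcomes. Compare the distribution of the outcome under a uniform key at the node with its distribution under a random subtree. Let $\delta_i$ be the largest total variation distance between the two, over all possible nodes of height $i$ and all entry policies. Then $\delta_0=0$.

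At height $i\ge1$, making the label exactly uniform changes the distribution by at most $d2^{-r}$. Now fix the label. The entry policy determines which child is visited first. The outcome there determines whether the other child is entered, and at which policy.

Each of the at most $16^d$ joint outcomes of the two children therefore occurs exactly when their keys lie in some product set $Y_0\times Y_1$. By (4), making the two keys independent changes the distribution by at most $16^d\cdot3rd\,2^{-r}$. Replacing them, one at a time, by random subtrees changes it by at most $2\delta_{i-1}$. Hence

$$\delta_i\le2\delta_{i-1}+16^d\cdot4rd\,2^{-r}.$$

It follows that $\delta_d\le32^d\cdot4rd\,2^{-r}$, which is at most $e^{-z}$ for some $r=O(z+d)$. □

**Theorem 16 (Tree PI bound).** *For all $n$ and $k$ there is a key of $O(n^4k\log^2k)$ bits with which Tree PI makes at most*

$$O\big(n^{3.5}\,k\log^{1.5}k\big)\cdot e^{2\sqrt{n\lceil\log_2k\rceil}}$$

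*policy evaluations on every MDP with $n$ states and $k$ actions, from every initial policy. All but a $2^{-n}$ fraction of keys have this property. With the key fixed, the rule is deterministic and memoryless, and takes polynomial time per iteration.*

*Proof.* For a given key, the run depends only on the table and the initial policy. By Lemma 14, there are at most $P=k^n(8ek^n)^{nk(n+1)}$ such combinations. Choose one MDP for each table, and apply Lemma 15 with

$$z=\ln P+n+1=O(n^3k\log k).$$

The probability that some combination needs more than $(z+1)\sqrt d\,e^{2\sqrt d+1}$ evaluations is at most $2Pe^{-z}<2^{-n}$. The key has $3rd=O((z+d)d)$ bits. □

The key is fixed *before* the MDP is chosen, so the bound holds even against an adversary who knows the rule completely. For fixed $n$, the bound is $k^{1+o(1)}$.

## 5 Conclusion

We have lowered the bound $(2+\ln(k-1))^n$ of RSPI to $(2+\ln(k-1))^{O(\sqrt n)}$, using the same information and polynomial time per iteration. The new exponent is asymptotically smaller than the $\sqrt{n\log k}$ of Random-Facet as $k$ grows. For bounded $k$ it gives no improvement over Random-Facet, and our constants are large. We have also shown that a deterministic memoryless rule can be subexponential on all MDPs.

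Two questions arise from these constructions. We do not know how to find a provably good key for Tree PI in polynomial time. Nor do we know whether a memoryless rule can attain the bound of Sieved PI.
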